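\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fw}{\mathfrak{w}}
\newcommand{\fb}{\mathfrak{b}}
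\newcommand{\fC}{\mathfrak{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\spro}{\langle}{\rangle}

\title{Universality of normalized gradient flows in the\\ training of ReLU artificial neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An artificial neural network (ANN) with the rectified linear unit (ReLU) activation computes the same function after the incoming parameters of a hidden neuron are multiplied by a positive number and its outgoing weights are divided by that number. One can therefore train on a submanifold of the parameter space which fixes these scales. Eberle, Jentzen, Riekert, and Weiss studied the gradient flow on the submanifold where the incoming parameters of every hidden neuron have norm one. In this article we determine which training rules can be produced by choosing other submanifolds arbitrarily close to theirs. A continuous rule $V$ which turns the negative gradient $p$ into a velocity is a limit of gradient flows on such submanifolds if and only if $V(\lambda p)=\lambda V(p)$ for all real $\lambda$ and $\norm{V(p)}^2\le\spro{p,V(p)}$. The rule acts on all parameters but one output bias, which follows the usual flow and must not start at its optimal value. Up to a learning rate, the limits include damped natural gradient flow and steepest descent in every norm, such as sign descent and spectral descent. The submanifolds are smooth, are independent of the target function and the initial value, and alter the prescribed norm of a single neuron. They converge in $C^\alpha$ for every $\alpha<1$, while convergence in $C^1$ only reproduces the original flow. The result applies to every architecture wherever the risk has a locally Lipschitz gradient. For shallow ANNs with a bounded target function and a bounded input density this is everywhere.
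\end{abstract}

\tableofcontents

\section{Introduction}

Artificial neural networks (ANNs) are trained with many different first order methods, and the choice of the method affects both the speed of the training and the function that is learned. An ANN with $L\ge2$ affine transformations and layer dimensions $\ell_0,\ell_1,\dots,\ell_L\in\N$ is described by
\begin{equation}
\textstyle \fd=\sum_{k=1}^L\ell_k(\ell_{k-1}+1)
\end{equation}
real parameters. Its realization function alternates the affine transformations with an activation function, which in this article is the rectified linear unit (ReLU) $x\mapsto\max\{x,0\}$. As the ReLU is positively homogeneous, each hidden neuron carries a redundant scale, which can be moved between its incoming parameters and its outgoing weights.

Eberle et al.~\cite{EJRW} remove this redundancy by a normalization. They consider the submanifold $\cM\subseteq\R^\fd$ on which the incoming weights and the bias of each hidden neuron form a unit vector, and they project the negative gradient of the risk onto its tangent spaces. They show that the resulting gradient flow (GF) stays on $\cM$, that the risk does not increase along it, and that it is bounded for one hidden neuron, scalar input and output, and a Lipschitz continuous target function. Their reasons for choosing $\cM$ are that it is smooth, that it represents all realization functions, that the risk appears to be more regular on it, and that its hidden parameters are bounded.

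Many submanifolds share these properties. Fix one neuron in the last hidden layer and a bounded function $s\in C^\infty(\cM)$, and rescale this neuron by the factor $e^{s(\theta)}$ at every $\theta\in\cM$. The result is a smooth submanifold $\cM_s$ which carries the same realization functions and the same risk landscape as $\cM$, and which is uniformly close to $\cM$ on bounded sets if $s$ is small. This suggests the following question. \emph{Which training dynamics can be obtained from the projected GF merely by choosing the normalization?} To be a training method, a normalization has to be fixed before the target function is known, and we require this throughout.

In this article we answer the question for normalizations which converge to $\cM$. Write $\theta=(q,c)$ and $\cM=\cQ\times\R$, where $c$ is the last output bias. Let $V(\theta,p)\in T_q\cQ$ depend continuously on $\theta\in\cM$ and $p\in T_q\cQ$, and consider for objective functions $\cF$ the training method
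\begin{equation}\label{eq:limit}
\dot q=V\bigl(\theta,-\nabla_q\cF(\theta)\bigr),\qquad \dot c=-\partial_c\cF(\theta).
\end{equation}
The normalized GF of \cite{EJRW} is the case $V(\theta,p)=p$. We look for one sequence $s_k\to0$ such that the limits of the GFs on $\cM_{s_k}$ solve \eqref{eq:limit} for every $\cF$ with a locally Lipschitz gradient and $\partial_c\cF\ne0$. Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:main} below, shows
\begin{enumerate}
\item that such a sequence exists if and only if it holds for all $\theta$, $p$, and $\lambda\in\R$ that
\begin{equation}\label{eq:condition}
V(\theta,\lambda p)=\lambda V(\theta,p)\qquad\text{and}\qquad\norm{V(\theta,p)}^2\le\spro{p,V(\theta,p)},
\end{equation}
and
\item that it can then be chosen to tend to zero in $C^\alpha$ for every $\alpha<1$, but in $C^1$ only if $V(\theta,p)=p$.
\end{enumerate}
On each $\cM_{s_k}$ the velocity is a symmetric linear function of the gradient, yet $V$ need be neither linear nor symmetric. Every continuous, odd, homogeneous rule which produces strict descent directions satisfies \eqref{eq:condition} after multiplication by a learning rate. A further limit yields steepest descent on $\cQ$ in an arbitrary norm; see Corollary~\ref{cor:steepest}. Thus the properties of $\cM$ listed above, even together with closeness to $\cM$, say almost nothing about the path which the training takes.

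The condition $\partial_c\cF\neq0$ fits the model of \cite{EJRW} well. There the output of the last hidden layer is centered, so that $c$ decouples from the other parameters. Unless it starts at its optimal value, it moves monotonically for all time. Our proof uses it as a clock. Steep corrugations of $\cM$ block the motion in prescribed directions, and the clock switches quickly between different corrugations. This gives the symmetric linear rules. We then use a second, slower phase whose speed depends on the gradient. The fraction of time spent under each rule becomes a function of the gradient, and we show that enough such functions can be prescribed.

The consequences for the convergence of training trajectories are given in Corollary~\ref{cor:training}. For $L\ge3$ they hold as long as the limiting trajectory stays in an open set of full measure on which the risk is regular. For $L=2$ there is no such restriction. We make no claim if $c$ starts exactly at its optimal value, which is where it is held fixed in \cite[Section~3]{EJRW}. We also prove no rates, and the submanifolds are not intended for numerical use.

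We next discuss earlier work. Unit norm constraints and other ways of handling the rescaling symmetry appear in Badrinarayanan et al.~\cite{BMC} and Neyshabur et al.~\cite{NSS}. That rescaling acts as a preconditioner is used by Lebeurrier et al.~\cite{LVG}, and Leroy et al.~\cite{LNV} compare the GFs on the different invariant sets of the standard flow. Li et al.~\cite{LWLA} show with Nash's embedding theorem that every mirror flow is a GF after a reparametrization. Their construction introduces a new parameter space, and the dynamics it produces are linear in the gradient. An ordinary differential equation with a strict Lyapunov function is, away from equilibria, a GF for a suitable metric; see McLachlan et al.~\cite{MQR}, B\'arta et al.~\cite{BCF}, and, for learning rules, Shoji et al.~\cite{SSK}. That metric depends on the objective function. In our result the ANN and the Euclidean metric are kept, one sequence of submanifolds serves all objective functions, and the attainable rules are characterized.

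It is known that fine oscillations in a gradient system can lead to a nonlinear relation between force and velocity; see Abeyaratne et al.~\cite{ACJ}, Menon~\cite{Menon}, and Dondl et al.~\cite{DFM}. Mielke et al.~\cite{MMP} stress that such a relation should not depend on the energy. These works compute the limits of given systems, whereas we prescribe the limit. Several of our tools are classical. Corrugations on separated scales go back to Nash~\cite{Nash} and Kuiper~\cite{Kuiper}, Lemma~\ref{lem:glue} is a form of the chattering principle of control theory (cf.\ Warga~\cite{Warga}), and Lemma~\ref{lem:laminate} is modeled on lamination in the theory of composites (cf.\ Milton~\cite{Milton}). The rank one matrix in \eqref{eq:rankone} is a variant of the one in \cite{MQR,BCF,SSK}.

The article has two further sections. Section~\ref{sec:flows} introduces the submanifolds $\cM_s$ and collects estimates which hold uniformly in $s$. Section~\ref{sec:main} constructs the normalizations, first for linear rules, then for rules with values in a hyperplane, and then in general. It ends with the main theorem and its consequences.

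\section{Normalized gradient flows on general submanifolds in the training of deep ReLU ANNs}\label{sec:flows}

In this section we define the normalized GFs for arbitrary depth and arbitrary layer dimensions, and we identify the properties which pass to their limits. The symbols $\norm{\cdot}$ and $\spro{\cdot,\cdot}$ denote the Euclidean norm and scalar product, and $C^{1,1}_{\mathrm{loc}}$ denotes the $C^1$-functions with a locally Lipschitz gradient.

\subsection{ANNs and their normalizations}

The ANNs in Setting~\ref{set}, including the centering in \eqref{eq:realization}, and the submanifold $\cM$ are those of \cite[Section~2]{EJRW}. The setting is in force for the rest of the article.

\begin{setting}\label{set}
Let $L\ge2$, $\ell_0,\dots,\ell_L\in\N$, and $\fd=\sum_{k=1}^L\ell_k(\ell_{k-1}+1)$. A vector $\theta\in\R^\fd$ lists weights $\fw^k\in\R^{\ell_k\times\ell_{k-1}}$ and biases $\fb^k\in\R^{\ell_k}$, $1\le k\le L$. Write $\theta=(q,c)$ with $c=\fb^L_{\ell_L}$, and let $v^k_i(\theta)\in\R^{\ell_{k-1}+1}$ consist of the $i$-th row of $\fw^k$ and of $\fb^k_i$. Let $\mu$ be a probability measure with a bounded Lebesgue density on a compact cube in $\R^{\ell_0}$, and let $f$ be a bounded measurable function from this cube to $\R^{\ell_L}$. Let $h^0(\theta,x)=x$, let $h^k=\max\{\fw^kh^{k-1}+\fb^k,0\}$ componentwise for $1\le k<L$, and let
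\begin{equation}\label{eq:realization}
\cN^\theta(x)=\fb^L+\fw^L\Bigl(h^{L-1}(\theta,x)-\int h^{L-1}(\theta,\cdot)\,\dd\mu\Bigr),\qquad
\cL(\theta)=\int\norm{\cN^\theta-f}^2\,\dd\mu.
\end{equation}
Let $\bar f=\int f_{\ell_L}\,\dd\mu$ and
\begin{equation}
\cM=\bigl\{\theta\in\R^\fd\colon\norm{v^k_i(\theta)}=1\text{ for all }1\le k<L,\ 1\le i\le\ell_k\bigr\}=\cQ\times\R.
\end{equation}
Let $m=\dim\cQ$ and, for $\theta=(q,c)\in\cM$, let $E_\theta=T_q\cQ\subseteq\R^{\fd-1}$. Let $D\in\R^{\fd\times\fd}$ be the diagonal matrix with entry $1$ at the coordinates of $v^{L-1}_1$, entry $-1$ at the first column of $\fw^L$, and entry $0$ elsewhere. For every open $O\subseteq\cM$ and every $s\in C^\infty(O)$ let
\begin{equation}
\iota_s(\theta)=e^{s(\theta)D}\theta\quad(\theta\in O)\qquad\text{and}\qquad\cM_s=\iota_s(O).
\end{equation}
\end{setting}

The manifold $\cQ$ is a product of spheres of positive dimension and a Euclidean space. It is closed in $\R^{\fd-1}$ and connected, and $m\ge L\ge2$. For a function $\cF$ on an open subset of $\cM$ we write $\nabla\cF=(\nabla_q\cF,\partial_c\cF)\in E_\theta\times\R=T_\theta\cM$ for its gradient along $\cM$.

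\begin{prop}[Properties of the submanifolds]\label{prop:slices}
Let $O\subseteq\cM$ be open and let $s\in C^\infty(O)$. Then $\iota_s$ is a $C^\infty$-embedding, and it holds for all $\theta\in O$, $w\in T_\theta\cM$ that
\begin{equation}\label{eq:diota}
\cN^{\iota_s(\theta)}=\cN^\theta\qquad\text{and}\qquad\dd\iota_s(\theta)w=e^{s(\theta)D}\bigl(w+\dd s(w)\,D\theta\bigr).
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:slices}]
The maps $r(\vartheta)=\ln\norm{v^{L-1}_1(\vartheta)}$ and $\Pi(\vartheta)=e^{-r(\vartheta)D}\vartheta$ are smooth on the open set $\{v_1^{L-1}\ne0\}\subseteq\R^\fd$ and satisfy
\begin{equation}\label{eq:inverse}
r\circ\iota_s=s\qquad\text{and}\qquad\Pi\circ\iota_s=\mathrm{id}_O.
\end{equation}
Hence $\iota_s$ is an embedding. The identities in \eqref{eq:diota} follow from the positive homogeneity of the ReLU and the chain rule.
\end{proof}

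We describe motions on $\cM_s$ by their preimages in $\cM$. Let $\theta$ be a $C^1$-path in $O$ and let $p(t)\in T_{\theta(t)}\cM$ be continuous. We say that $\theta$ is an \emph{$s$-motion with force $p$} if $\Theta=\iota_s\circ\theta$ satisfies at all times that
\begin{equation}\label{eq:motion}
\spro{\dot\Theta,\dd\iota_s(\theta)w}=\spro{p,w}\qquad\text{for all }w\in T_\theta\cM.
\end{equation}
This is an equation of the form $\dot\theta=K_s(\theta)p$ with a smooth, symmetric, positive definite $K_s$. If $p=-\nabla\cF(\theta)$, we call $\theta$ an \emph{$s$-trajectory of $\cF$}. Since $\cL\circ\iota_s=\cL$, equation \eqref{eq:motion} says in the case $\cF=\cL$ that $\dot\Theta$ is the orthogonal projection of the negative Euclidean gradient of $\cL$ at $\Theta$ onto $T_\Theta\cM_s$, wherever that gradient exists. So $\Theta$ is the normalized GF on $\cM_s$, and $s=0$ gives the flow of \cite{EJRW}.

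\subsection{Regularity of the risk function}

A \emph{pattern} assigns one of the numbers $0$ and $1$ to each hidden neuron. If every ReLU is replaced by multiplication with this number, the input of each hidden neuron becomes an affine function $x\mapsto A(\theta,x)$ whose coefficients are polynomials in $\theta$. Let $\cR$ be the set of all $\theta\in\cM$ for which none of these finitely many affine functions vanishes identically. The next lemma is elementary; for the shallow case compare \cite[Section~3]{EJRW}.

\begin{lemma}[Regularity and decoupling]\label{lem:risk}
The set $\cR$ is open and has full measure in $\cM$, and $\cR=\cM$ if $L=2$. The risk $\cL$ is of class $C^{1,1}_{\mathrm{loc}}$ in a neighborhood of $\cR$ in $\R^\fd$, and $\partial_c\cL(\theta)=2(c-\bar f)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:risk}]
Openness is clear. If $A$ belongs to neuron $i$ of layer $k$, then $\theta\mapsto A(\theta,0)$ is real analytic on the connected manifold $\cM$ and equals $1$ when $v^k_i=(0,\dots,0,1)$. Hence its zero set is null. For $k=1$ the coefficient vector of $A$ is the unit vector $v^1_i$, which settles the case $L=2$.

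Let $B\subseteq\R^\fd$ be a compact ball on which no coefficient vector vanishes. There is $\fC$ with $\mu(\abs{A(\theta,\cdot)}\le\eps)\le\fC\eps$ for all $A$, $\theta\in B$, $\eps>0$. Indeed, if the linear part of $A(\theta,\cdot)$ lies below a suitable threshold, then $\abs{A(\theta,\cdot)}$ is bounded away from zero on the cube, and otherwise the set lies in a slab of width $O(\eps)$. Consequently, for $\theta,\theta'\in B$ and all $x$ outside a set of measure $O(\norm{\theta-\theta'})$, every $A(\cdot,x)$ has the same nonzero sign at $\theta$ and at $\theta'$. For such $x$, induction over the layers shows that $h^{L-1}(\cdot,x)$ agrees with one and the same polynomial near $\theta$ and near $\theta'$. Moreover, $h^{L-1}(\cdot,x)$ is Lipschitz on $B$ uniformly in $x$. So $\partial_\theta h^{L-1}(\theta,\cdot)$ exists $\mu$-almost everywhere, is uniformly bounded, and is Lipschitz as a map from $B$ to $L^1(\mu)$. Differentiating \eqref{eq:realization} under the integrals shows that $\cL$ has a Lipschitz gradient in the interior of $B$. Finally, the last component of $\cN^\theta$ has mean $c$, which gives the formula for $\partial_c\cL$.
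\end{proof}

\subsection{Descent property and limits of normalized gradient flows}

The constant in the following lemma does not depend on the derivatives of $s$.

\begin{lemma}[Speed bound]\label{lem:speed}
For every compact $C\subseteq\cM$ there is $\fC\in\R$ such that every $s$-motion $\theta$ in $C$ with force $p$ and $\abs{s\circ\theta}\le1$ satisfies
\begin{equation}\label{eq:speed}
\norm{\dot\Theta}^2=\spro{p,\dot\theta}\qquad\text{and}\qquad\norm{\dot\Theta}+\norm{\dot\theta}+\abs[\big]{\tfrac{\dd}{\dd t}s(\theta)}\le\fC\norm p.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:speed}]
The identity is \eqref{eq:motion} with $w=\dot\theta$. The derivatives of $r$ and $\Pi$ are bounded on the compact set $\{e^{\sigma D}\vartheta\colon\abs\sigma\le1,\vartheta\in C\}$. By \eqref{eq:inverse}, both $\norm{\dot\theta}$ and $\abs{\frac{\dd}{\dd t}s(\theta)}$ are therefore at most a constant times $\norm{\dot\Theta}$. Inserting this into the identity proves the bound.
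\end{proof}

\begin{lemma}[Limits of motions]\label{lem:limits}
Let $O\subseteq\cM$ be open, let $s_k\in C^\infty(O)$ tend to zero locally uniformly, and let $\theta_k$ be $s_k$-motions with forces $p_k$ on a compact interval $I$. Assume that $(\theta_k,p_k)\to(\theta,p)$ uniformly and that $\theta(I)\subseteq O$. Then $\theta$ is Lipschitz, and
\begin{enumerate}
\item it holds almost everywhere that $\norm{\dot\theta}^2\le\spro{p,\dot\theta}$, and
\item it holds for every continuous tangent vector field $w$ on $O$ with $\dd s_k(w)\to0$ locally uniformly that $\spro{\dot\theta,w(\theta)}=\spro{p,w(\theta)}$ almost everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:limits}]
The paths $\Theta_k=\iota_{s_k}\circ\theta_k$ also converge uniformly to $\theta$. By Lemma~\ref{lem:speed}, the derivatives $\dot\Theta_k$ and $\dot\theta_k$ are uniformly bounded for large $k$, so both converge weakly in $L^2$ to $\dot\theta$. Integrating the identity in \eqref{eq:speed} over an arbitrary subinterval and using weak lower semicontinuity gives (i). In (ii), formula \eqref{eq:diota} shows that $\dd\iota_{s_k}(\theta_k)w(\theta_k)\to w(\theta)$ uniformly. We can thus pass to the weak limit in \eqref{eq:motion}.
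\end{proof}

\section{Approximation of general descent rules by normalized gradient flows}\label{sec:main}

In this section we show that, apart from homogeneity, the inequality in Lemma~\ref{lem:limits}(i) is the only restriction on the rule $V$ in \eqref{eq:limit}; see Theorem~\ref{thm:main} below. We first introduce notation in which forces and velocities are measured relative to those of the clock $c$.

\subsection{Notation}\label{subsec:notation}

Let $O\subseteq\cM$ be open, and let $\rho\in(0,\infty)$ be fixed up to the end of Subsection~\ref{subsec:general}. For $z\in E_\theta$ let
\begin{equation}
\B_\theta(z)=\{v\in E_\theta\colon\norm v^2\le\spro{z,v}\}.
\end{equation}
This is the ball in $E_\theta$ with center $z/2$ and radius $\norm z/2$. A \emph{rule} on $O$ is a continuous map $U$ on $\{(\theta,z)\colon\theta\in O,\,z\in E_\theta,\,\norm z\le\rho\}$ with $U(\theta,z)\in\B_\theta(z)$. Functions of $(\theta,z)$ will always have this domain. Rules need not be homogeneous in $z$. Zero is a rule, and convex combinations of rules with weights that are continuous in $(\theta,z)$ are rules.

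A \emph{driven path} in $O$ is a Lipschitz map $\bx=(\theta,z,\omega)$ on a compact interval with $\theta(t)\in O$, $z(t)\in E_{\theta(t)}$, and $\omega(t)\in\R\setminus\{0\}$. It \emph{follows} a function $s\in C^\infty(O)$ if $\theta$ is an $s$-motion with force $\omega\cdot(z,1)$. It \emph{follows} a rule $U$ if $\sup\norm z\le\rho$ and
\begin{equation}
\dot q=\omega\,U(\theta,z),\qquad\dot c=\omega.
\end{equation}
An affine change of time preserves both notions if $\omega$ is multiplied by the corresponding constant.

A \emph{limit path} of a sequence of functions, or of rules, is a driven path in $O$ which is the uniform limit of driven paths $\bx_j$ with a common Lipschitz constant, where $\bx_j$ follows the $k_j$-th member of the sequence and $k_j\to\infty$.

A sequence $s_k\in C^\infty(O)$ is \emph{small} if, on every compact subset of $O$, it holds that $\partial_cs_k\to0$ uniformly and that $s_k\to0$ in $C^\alpha$ for all $\alpha\in(0,1)$. H\"older norms refer to the Euclidean distance. Smallness is a local property and is preserved under multiplication by a fixed smooth function. Lemma~\ref{lem:limits}(ii) with $w=(0,1)$ shows that
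\begin{equation}\label{eq:clock}
\text{every limit path of a small sequence satisfies }\dot c=\omega.
\end{equation}
Finally, a rule $U$ is \emph{attainable} on $O$ if there is a small sequence all of whose limit paths with $\sup\norm z<\rho$ follow $U$. It is then also attainable on every open subset of $O$.

\subsection{Basic properties of attainable rules}

Our construction takes several limits in succession. The first lemma merges them into one.

\begin{lemma}[Diagonal sequences]\label{lem:diagonal}
For every $n\in\N$ let $(s_{n,k})_{k\in\N}$ be a small sequence on $O$. Then there are $k(n)\in\N$ such that $(s_{n,k(n)})_{n\in\N}$ is small and has the following property. Each of its limit paths is the uniform limit of paths $\bx_j$ with a common Lipschitz constant, where $\bx_j$ is a limit path of $(s_{n_j,k})_{k\in\N}$ and $n_j\to\infty$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:diagonal}]
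Let $C_1\subseteq C_2\subseteq\cdots$ be compact subsets of $O$ whose interiors cover $O$. For $R\in\N$ let $X_R$ be the set of all $R$-Lipschitz driven paths on $[0,1]$ with $\theta\in C_R$, $\norm z\le R$, and $1/R\le\abs\omega\le R$. It is compact in the uniform topology.

Fix $n$ and $R$. For all large $k$, every path in $X_R$ which follows $s_{n,k}$ lies within $1/n$ of a limit path of $(s_{n,k})_k$ in $X_R$. Otherwise a sequence of counterexamples would have a convergent subsequence, and its limit would be such a limit path. Choose $k(n)$ so large that this holds for all $R\le n$ and that, on $C_n$, the $C^{n/(n+1)}$-norm of $s_{n,k(n)}$ and the supremum of $\abs{\partial_cs_{n,k(n)}}$ are at most $1/n$. The diagonal sequence is then small.

After a change of time, any of its limit paths is defined on $[0,1]$, and the paths converging to it eventually lie in one set $X_R$. Replacing them by the nearby limit paths in $X_R$ proves the claim.
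\end{proof}

\begin{cor}[Closedness]\label{cor:closed}
Let $U_n$ be attainable rules on $O$ and let $U$ be a rule on $O$. If every limit path of $(U_n)_{n\in\N}$ follows $U$, then $U$ is attainable. In particular, locally uniform limits of attainable rules are attainable.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:closed}]
Apply Lemma~\ref{lem:diagonal} to small sequences which attain the $U_n$. If a limit path of the diagonal sequence satisfies $\sup\norm z<\rho$, then so does $\bx_j$ for large $j$. Hence $\bx_j$ follows $U_{n_j}$, and the limit follows $U$.
\end{proof}

In the next lemma the clock switches between normalizations. We have almost no information about the motion during a switch, but by \eqref{eq:clock} the switches take little time.

\begin{lemma}[Convex combinations]\label{lem:glue}
Let $(\phi_i)_{i\ge1}$ be a finite or countable, locally finite, continuous partition of unity on $O$. For every $i$ let $U_i$ be an attainable rule on an open set $O_i\subseteq O$ which contains the support of $\phi_i$ in $O$. Then $\sum_i\phi_i(\theta)U_i(\theta,z)$ is attainable on $O$.
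\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:glue}]
Let $(s^i_k)_k$ attain $U_i$, let $\Phi_0=0$ and $\Phi_i=\phi_1+\dots+\phi_i$, and let $\operatorname{fr}$ denote the fractional part. For $n\in\N$, $\delta\ge0$ consider the open sets
\begin{equation}
G_{n,i}(\delta)=\{\theta\in O\colon\Phi_{i-1}(\theta)+\delta<\operatorname{fr}(nc)<\Phi_i(\theta)-\delta\}\subseteq\{\phi_i>0\}.
\end{equation}
For fixed $n$ the sets $G_{n,i}(0)$ are disjoint, and $G_{n,i}(0)$ contains the closure of $G_{n,i}(1/n)$ in $O$. Choose $\chi_{n,i}\in C^\infty(O)$ with support in $G_{n,i}(0)$ and with $\chi_{n,i}=1$ on $G_{n,i}(1/n)$, and put $s_{n,k}=\sum_i\chi_{n,i}s^i_k$. The sequence $(s_{n,k})_k$ is small and agrees with $(s^i_k)_k$ on $G_{n,i}(1/n)$. So its limit paths with $\sup\norm z<\rho$ follow $U_i$ on every compact time interval which they spend in this open set. By \eqref{eq:clock} they satisfy $\dot c=\omega$ at all times.

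By Lemma~\ref{lem:diagonal} it suffices to consider such limit paths $\bx_n$, for $n$ along a subsequence, which have a common Lipschitz constant and converge uniformly to a driven path $\bx$. Let $e_{n,i}$ be the indicator function of $\{t\colon\theta_n(t)\in G_{n,i}(1/n)\}$. Take a time interval on which $\Phi_{i-1}(\theta)$, $\Phi_i(\theta)$, and $\ln\abs\omega$ vary by less than $\eps$. For large $n$ the function $nc_n$ runs monotonically through arbitrarily many periods during this interval, at a speed which is constant up to a factor $e^{2\eps}$. The mean of $e_{n,i}$ over the interval is therefore $\phi_i(\theta)+O(\eps)$. This shows that $e_{n,i}\to\phi_i(\theta)$ weakly in $L^2$.

Only finitely many $i$ occur, and $\sum_i\phi_i=1$. Hence the measure of $\{\sum_ie_{n,i}=0\}$ tends to zero. On this set $\dot q_n$ is uniformly bounded, and off it we have $\dot q_n=\omega_n\sum_ie_{n,i}U_i(\theta_n,z_n)$. After extending each $U_i$ continuously from the support of $\phi_i$ by a cutoff, we pass to the weak limit and obtain $\dot q=\omega\sum_i\phi_i(\theta)U_i(\theta,z)$ and $\dot c=\omega$.
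\end{proof}

\begin{cor}[Reduction to one point]\label{cor:local}
Let $U$ be a rule on $O$. Assume that for all $\theta_0\in O$, $\eps>0$ there is an attainable rule $W$ on a neighborhood of $\theta_0$ with $\max_{\norm z\le\rho}\norm{W(\theta_0,z)-U(\theta_0,z)}<\eps$. Then $U$ is attainable on $O$.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
By continuity and compactness the inequality persists near $\theta_0$. A partition of unity and Lemma~\ref{lem:glue} give an attainable rule on $O$ which is everywhere within $\eps$ of $U$. Now apply Corollary~\ref{cor:closed}.
\end{proof}

\subsection{The case of linear rules}

All of our normalizations are assembled from the corrugations in \eqref{eq:walls} below. They freeze some of the coordinates and leave the motion along the remaining ones undisturbed.

\begin{lemma}[Orthogonal projections]\label{lem:walls}
Let $(y_1,\dots,y_m)$ be a smooth chart on an open set $O'\subseteq\cQ$, let $l\in\{0,\dots,m\}$, and let $P(\theta)$ be the orthogonal projection of $E_\theta$ onto $\bigcap_{j\le l}\ker\dd y_j$. Then $P(\theta)z$ is attainable on $O'\times\R$.
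\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:walls}]
Put
\begin{equation}\label{eq:walls}
s_k=\sum_{j=1}^le^{-jk}\sin\bigl(k^je^{jk}y_j\bigr).
\end{equation}
These functions do not depend on $c$, and on compact sets the $j$-th term has $C^\alpha$-norm $O(k^{j\alpha}e^{-(1-\alpha)jk})$. So the sequence is small. Let $\bx$ be a limit path, and let $\bx_k$, for $k\ge2$ along a subsequence, be the paths converging to it. By Lemma~\ref{lem:speed}, the total variations of $s_k\circ\theta_k$ and of all $y_i\circ\theta_k$ are bounded uniformly in $k$.

Fix $j\le l$ and let $S_k$ be the sum of the terms in \eqref{eq:walls} with index at least $j$. The $i$-th term is a $k^i$-Lipschitz function of $y_i$. Subtracting the terms with $i<j$ from $s_k$, we see that the total variation of $S_k\circ\theta_k$ is at most $\fC k^{j-1}$, with $\fC$ independent of $k$. Let $\delta_k$ be the length of the range of $y_j\circ\theta_k$. There are at least $\delta_kk^je^{jk}/\pi-2$ non-overlapping time intervals during which the $j$-th term passes from one of its extreme values to the other. Over each of them $S_k\circ\theta_k$ changes by at least
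\begin{equation}
\textstyle 2e^{-jk}-2\sum_{i>j}e^{-ik}\ge e^{-jk}.
\end{equation}
Hence $\delta_kk^j/\pi-2\le\fC k^{j-1}$, so that $\delta_k\to0$ and $y_j\circ\theta$ is constant. This proves that $\dot q=P(\theta)\dot q$.

For $j>l$ the field $w=\partial/\partial y_j$ satisfies $\dd s_k(w)=0$. These fields span the range of $P$. Lemma~\ref{lem:limits}(ii) thus gives $P(\theta)\dot q=\omega P(\theta)z$. Together with \eqref{eq:clock} this proves the claim.
\end{proof}

\begin{cor}[Linear rules]\label{cor:linear}
Let $K(\theta)\colon E_\theta\to E_\theta$ be symmetric and continuous in $\theta\in O$ with $0\le K(\theta)\le\Id$. Then $K(\theta)z$ is an attainable rule on $O$.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
It is a rule because $K^2\le K$. By the spectral theorem, $K(\theta_0)$ is a convex combination of orthogonal projections. After a linear change of a chart, each of them is the value at $\theta_0$ of a field $P$ as in Lemma~\ref{lem:walls}. Lemma~\ref{lem:glue} with constant weights and Corollary~\ref{cor:local} give the claim.
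\end{proof}

\subsection{The case that the rule takes values in a hyperplane}

The weights in Lemma~\ref{lem:glue} cannot depend on $z$. To obtain such a dependence we arrange two rules in thin alternating layers along the level sets of a function $\zeta\in C^\infty(O)$. A path spends more time in the layers which it crosses more slowly. For a rule $U$ we denote the crossing speed by
\begin{equation}
\zeta[U](\theta,z)=\spro{\nabla_q\zeta(\theta),U(\theta,z)}+\partial_c\zeta(\theta).
\end{equation}

\begin{lemma}[Lamination]\label{lem:laminate}
Let $U_0,U_1$ be attainable on $O$, let $\zeta\in C^\infty(O)$, $\beta\in(0,\infty)$, and let $\kappa$ be a positive continuous function of $(\theta,z)$. Assume that $\zeta[U_1]=\kappa\,\zeta[U_0]$ and that $U_0=U_1$ wherever $\zeta[U_0]=0$. Then the rule
\begin{equation}
(1-\phi)U_0+\phi U_1\qquad\text{with}\qquad\phi=\frac1{1+\beta\sqrt\kappa}
\end{equation}
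is attainable on $O$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:laminate}]
Let $\chi(\tau)=\sin^2\tau/(\sin^2\tau+\beta^2\cos^2\tau)$. For every constant $\kappa_0>0$ the substitution $u=\tan\tau$ gives
\begin{equation}
\int_0^\pi\frac{\chi\,\dd\tau}{1-\chi+\kappa_0\chi}=\frac{\pi}{\sqrt{\kappa_0}(\sqrt{\kappa_0}+\beta)},\qquad
\int_0^\pi\frac{(1-\chi)\,\dd\tau}{1-\chi+\kappa_0\chi}=\frac{\pi\beta}{\sqrt{\kappa_0}+\beta}.
\end{equation}
Hence, with $\phi_0=1/(1+\beta\sqrt{\kappa_0})$, the function
\begin{equation}\label{eq:corrector}
H(\tau)=\int_0^\tau\frac{\chi(u)-\phi_0}{1-\chi(u)+\kappa_0\chi(u)}\,\dd u
\end{equation}
is periodic and thus bounded.

By Lemma~\ref{lem:glue} the rules $(1-\chi(n\zeta))U_0+\chi(n\zeta)U_1$, $n\in\N$, are attainable. Let $\bx$ be a limit path of this sequence, and let $\bx_n$, for $n$ along a subsequence, be the paths converging to it. Put $\tau_n=n\zeta(\theta_n)$ and $\chi_n=\chi(\tau_n)$. Along a further subsequence, $\chi_n$ converges weakly in $L^2$ to some $\bar\chi$, and
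\begin{equation}
\dot q=\omega\bigl((1-\bar\chi)U_0(\theta,z)+\bar\chi U_1(\theta,z)\bigr),\qquad\dot c=\omega.
\end{equation}
Let $a=\omega\,\zeta[U_0](\theta,z)$. At times with $a=0$ the value of $\bar\chi$ is irrelevant. By Corollary~\ref{cor:closed} it therefore suffices to prove that $\bar\chi=\phi(\theta,z)$ at every interior Lebesgue point $t_0$ of $\bar\chi$ with $a(t_0)\ne0$.

Use \eqref{eq:corrector} with $\kappa_0=\kappa(\theta(t_0),z(t_0))$. With $a_n=\omega_n\zeta[U_0](\theta_n,z_n)$ and $\kappa_n=\kappa(\theta_n,z_n)$ we have $\dot\tau_n=na_n(1-\chi_n+\kappa_n\chi_n)$, and so
\begin{equation}\label{eq:correctorderivative}
\frac1n\frac{\dd}{\dd t}H(\tau_n)=b_n(\chi_n-\phi_0),\qquad\text{where}\qquad b_n=a_n\frac{1-\chi_n+\kappa_n\chi_n}{1-\chi_n+\kappa_0\chi_n}.
\end{equation}
Continuity and uniform convergence show that $\limsup_n\sup_{\abs{t-t_0}\le\eta}\abs{b_n(t)-a(t_0)}$ tends to zero as $\eta\to0$. Integrating \eqref{eq:correctorderivative} and letting $n\to\infty$ yields $a(t_0)\int_{t_0}^{t_0+\eta}(\bar\chi-\phi_0)\,\dd t=o(\eta)$. Hence $\bar\chi(t_0)=\phi_0$.
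\end{proof}

If both rules are tangent to the level sets of a function $\xi$ of $q$, an arbitrarily weak additional drift across these level sets can control the weight $\phi$. Each such drift detects one component of $z$.

\begin{prop}[Rules with values in a hyperplane]\label{prop:hyperplane}
Let $U$ be a rule on $O$ such that for every $\theta\in O$ the values of $U(\theta,\cdot)$ lie in a linear hyperplane of $E_\theta$. Then $U$ is attainable on $O$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:hyperplane}]
We verify the assumption of Corollary~\ref{cor:local} at a point $\theta_0$. Let $\nu\in E_{\theta_0}$ be a unit normal of the hyperplane, let $\xi(\theta)=\spro{\nu,q}$, and let $\bn=\nabla_q\xi$. Then $\bn(\theta_0)=\nu$ and $\norm\bn\le1$. Choose continuous fields of unit vectors $u_1(\theta),\dots,u_m(\theta)\in E_\theta$ near $\theta_0$ whose values at $\theta_0$ form a basis and are not orthogonal to $\nu$. We work on a neighborhood of $\theta_0$ on which they are defined and $\bn\ne0$. Let $\cT$ be the set of attainable rules $W$ on this neighborhood with $\spro{\bn,W}=0$. Put
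\begin{equation}
\kappa_i=1+\frac{\spro{u_i,z}\spro{u_i,\bn}}{2\rho}\in\bigl[\tfrac12,\tfrac32\bigr],\qquad\phi_i=\frac1{1+\sqrt{\kappa_i}},\qquad 1\le i\le m.
\end{equation}
We claim that
\begin{equation}\label{eq:selector}
(1-\phi_i)W_0+\phi_iW_1\in\cT\qquad\text{for all }W_0,W_1\in\cT,\ 1\le i\le m.
\end{equation}
Let $\eps\in(0,1)$. By Corollary~\ref{cor:linear} and Lemma~\ref{lem:glue}, the rules $U_0=(1-\eps)W_0$ and $U_1=(1-\eps)W_1+\eps\spro{u_i,z}u_i$ are attainable. For $\zeta=c+\xi/(2\rho\eps)$ they satisfy $\zeta[U_0]=1$ and $\zeta[U_1]=\kappa_i$. Lemma~\ref{lem:laminate} with $\beta=1$ shows that $(1-\phi_i)U_0+\phi_iU_1$ is attainable. Since $\phi_i$ does not depend on $\eps$, Corollary~\ref{cor:closed} gives \eqref{eq:selector} as $\eps\to0$.

Let $N\in\N$ and let $W_\bj\in\cT$ for $\bj\in\{0,\dots,N\}^m$. Combining neighboring members of this family by \eqref{eq:selector}, $N$ times in each coordinate, we obtain that
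\begin{equation}\label{eq:bernstein}
\sum_{\bj}\Bigl[\prod_{i=1}^m\binom N{j_i}\phi_i^{j_i}(1-\phi_i)^{N-j_i}\Bigr]W_\bj\in\cT.
\end{equation}
It remains to choose the $W_\bj$. For $\delta>0$ and $z\in E_{\theta_0}$ with $\norm z\le\rho$, write $v=U(\theta_0,z)$ and put
\begin{equation}\label{eq:rankone}
K(z)=\frac{vv^\top}{\spro{z,v}+\delta}\in\R^{(\fd-1)\times(\fd-1)}.
\end{equation}
This matrix is continuous in $z$. From $\norm v^2\le\spro{z,v}$ we get $0\le K(z)\le\Id$ and
\begin{equation}\label{eq:rankoneerror}
\norm{K(z)z-v}\le\frac{\delta\norm v}{\norm v^2+\delta}\le\sqrt\delta.
\end{equation}
By the choice of the $u_i$, the map $z\mapsto(\phi_i(\theta_0,z))_{i\le m}$ is a homeomorphism from the ball $\{z\in E_{\theta_0}\colon\norm z\le\rho\}$ onto a compact subset of $[0,1]^m$. By Tietze's theorem its inverse extends to a continuous map $Z$ from $[0,1]^m$ to this ball. Let $P(\theta)$ be the orthogonal projection of $\R^{\fd-1}$ onto $E_\theta\cap\bn(\theta)^\perp$, and put
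\begin{equation}
W_\bj(\theta,z)=P(\theta)\,K(Z(\bj/N))\,P(\theta)z.
\end{equation}
These rules belong to $\cT$ by Corollary~\ref{cor:linear}. At $\theta_0$ the projections can be omitted, because the values of $U(\theta_0,\cdot)$ are orthogonal to $\nu$. The Bernstein polynomials of the continuous function $K\circ Z$ converge to it uniformly on $[0,1]^m$. So at $\theta_0$ the rule in \eqref{eq:bernstein} converges to $K(z)z$ uniformly in $z$ as $N\to\infty$. Since $\delta$ is arbitrary, \eqref{eq:rankoneerror} and Corollary~\ref{cor:local} give the claim.
\end{proof}

\subsection{The case of general rules}\label{subsec:general}

Averaging $J$ rules from Proposition~\ref{prop:hyperplane} with constant weights loses a factor $J$ in speed. To reach the sharp inequality in \eqref{eq:condition}, we use these slow rules only as drifts in a second lamination.

\begin{lemma}[Adding one projection]\label{lem:add}
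Let $W$ be an attainable rule on $O$ with $W(\theta,z)\ne0$ for $z\ne0$. Assume that there is $\gamma\in(0,1]$ such that $\psi W$ is attainable for every continuous function $\psi$ of $(\theta,z)$ with values in $[0,\gamma]$. Let $P(\theta)$ be a continuous field of orthogonal projections onto hyperplanes of $E_\theta$, and let $\phi$ be a continuous function of $(\theta,z)$ with values in $[0,1]$. Then $(1-\phi)W+\phi Pz$ is attainable on $O$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:add}]
By Corollary~\ref{cor:closed} we may assume that $\phi$ takes values in a compact subset of $(0,1)$. Choose $b>0$ so large that the positive function $\psi=b^{-2}(1/\phi-1)^2$ is at most $\gamma$.

\emph{Step 1.} On an open subset of $O$, let $\xi$ be a smooth function of $q$ and let $Y$ be a rule such that, with $\bn=\nabla_q\xi$,
\begin{equation}\label{eq:compatible}
\bn\ne0,\qquad\spro{\bn,Y}=0,\qquad\text{and}\qquad Y=W\text{ wherever }\spro{\bn,W}=0.
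\end{equation}
We show that $(1-\phi)W+\phi Y$ is attainable on this subset. For $\eps\in(0,1)$ the rules
\begin{equation}
U_0=(1-\eps)W+\eps\psi W\qquad\text{and}\qquad U_1=(1-\eps)Y+\eps\psi W
\end{equation}
are attainable by Proposition~\ref{prop:hyperplane} and Lemma~\ref{lem:glue}. They satisfy $\xi[U_1]=\kappa\,\xi[U_0]$ with $\kappa=\eps\psi/(1-\eps+\eps\psi)$, and they agree wherever $\xi[U_0]=0$. Apply Lemma~\ref{lem:laminate} with $\zeta=\xi$ and $\beta=b/\sqrt\eps$. As $\eps\to0$ the weight $1/(1+\beta\sqrt\kappa)$ tends uniformly to $1/(1+b\sqrt\psi)=\phi$. Corollary~\ref{cor:closed} gives the assertion.

\emph{Step 2.} The rule $Pz$ need not satisfy \eqref{eq:compatible}, so we approximate it by an average of rules which do. Fix $\theta_0\in O$, $\eps\in(0,\rho)$, and $N\ge m$. Choose unit vectors $\nu_1,\dots,\nu_N\in E_{\theta_0}$ within $\eps$ of a unit vector in $\ker P(\theta_0)$ such that any $m$ of them are linearly independent. Let $\xi_i(\theta)=\spro{\nu_i,q}$ and $\bn_i=\nabla_q\xi_i$, and work on a neighborhood of $\theta_0$ on which no $\bn_i$ vanishes. Let $P_i(\theta)$ be the orthogonal projection onto $E_\theta\cap\bn_i(\theta)^\perp$.

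The set $\B_\theta(z)\cap\bn_i(\theta)^\perp$ is the ball in this hyperplane with center $P_iz/2$ and radius $\norm{P_iz}/2$. Its point $\widetilde W_i(\theta,z)$ nearest to $W(\theta,z)$ therefore depends continuously on $(\theta,z)$. For $\delta>0$ put
\begin{equation}
Y_i=\sigma_iP_iz+(1-\sigma_i)\widetilde W_i,\qquad\text{where}\qquad\sigma_i=\min\{1,\abs{\spro{\bn_i,W}}/\delta\}.
\end{equation}
Then $Y_i$ is a rule which satisfies \eqref{eq:compatible} for $\xi_i$. By Step~1 and Lemma~\ref{lem:glue}, the rule $(1-\phi)W+\phi N^{-1}\sum_iY_i$ is attainable near $\theta_0$.

For $\eps\le\norm z\le\rho$ the norm of $W(\theta_0,z)$ is bounded away from zero. Since any $m$ of the $\nu_i$ form a basis, we can choose $\delta$ so small that for each such $z$ at most $m-1$ of the numbers $\sigma_i(\theta_0,z)$ differ from $1$. Moreover, $\B_{\theta_0}(z)$ has diameter $\norm z$, and $\norm{P_i(\theta_0)z-P(\theta_0)z}\le2\eps\rho$. Hence it holds for all $\norm z\le\rho$ that
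\begin{equation}
\norm[\Big]{\frac1N\sum_{i=1}^NY_i(\theta_0,z)-P(\theta_0)z}\le\eps+2\eps\rho+\frac{(m-1)\rho}N.
\end{equation}
The right-hand side can be made arbitrarily small, and Corollary~\ref{cor:local} applies.
\end{proof}

\begin{prop}[General rules]\label{prop:all}
Every rule on $O$ is attainable.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
Let $U$ be a rule and let $\theta_0\in O$, $\eps>0$. Every $v\in E_{\theta_0}$ with $\norm v^2=\spro{z,v}$ is the orthogonal projection of $z$ onto a hyperplane. Indeed, take the hyperplane with normal $z-v$ if $v\ne z$, and take one containing $z$ if $v=z$, which is possible as $m\ge2$. So each value $U(\theta_0,z)$ is a convex combination of such projections of $z$. A partition of unity on $\{\norm z\le\rho\}$ then gives orthogonal projections $P_1,\dots,P_J$ onto hyperplanes and continuous functions $\phi_j\ge0$ with $\sum_j\phi_j=1$ and
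\begin{equation}\label{eq:approx}
\max_{\norm z\le\rho}\norm[\Big]{U(\theta_0,z)-\sum_{j=1}^J\phi_j(z)P_jz}<\eps.
\end{equation}
By adding two terms of small weight we may assume that $P_1\ne P_2$ and that $\phi_1=\phi_2$ is a positive constant. Extend the $P_j$ to continuous fields of projections onto hyperplanes, on a neighborhood of $\theta_0$ on which $P_1\ne P_2$ everywhere. Extend the $\phi_j$ by composing them with the orthogonal projection onto $E_{\theta_0}$. For $2\le i\le J$ put
\begin{equation}
W_i=\frac{\sum_{j\le i}\phi_jP_jz}{\sum_{j\le i}\phi_j}.
\end{equation}
For $z\ne0$ we have $\spro{z,W_i}\ge\phi_1(\norm{P_1z}^2+\norm{P_2z}^2)>0$, so $W_i\ne0$. If $\psi$ is continuous with values in $[0,1/J]$, then $\psi W_i$ is the arithmetic mean of $J$ rules $\psi_jP_jz$ with continuous $\psi_j\in[0,1]$. It is thus attainable by Proposition~\ref{prop:hyperplane} and Lemma~\ref{lem:glue}.

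The rule $W_2=\frac12(P_1+P_2)z$ is attainable by Corollary~\ref{cor:linear}. For $i\ge3$ we have $W_i=(1-\phi)W_{i-1}+\phi P_iz$ with $\phi=\phi_i/\sum_{j\le i}\phi_j$. Lemma~\ref{lem:add} and induction show that $W_J$ is attainable. By \eqref{eq:approx} and Corollary~\ref{cor:local}, so is $U$.
\end{proof}

\subsection{Proof of the main universality result}

We now return to objective functions. By a \emph{limit trajectory} of a sequence $s_k\in C^\infty(\cM)$ we mean a pair $(\cF,\theta)$ of the following kind. The function $\cF$ belongs to $C^{1,1}_{\mathrm{loc}}(O)$ for some open $O\subseteq\cM$, and $\partial_c\cF$ has no zero in $O$. The path $\theta$ maps a compact interval to $O$ and is the uniform limit of $s_{k_j}$-trajectories of $\cF$ with $k_j\to\infty$. We say that the sequence \emph{generates} $V$ if for every limit trajectory the path $\theta$ is a $C^1$-solution of \eqref{eq:limit}.

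\begin{theorem}\label{thm:main}
Assume Setting~\ref{set}, and let $V(\theta,p)\in E_\theta$ depend continuously on $\theta\in\cM$, $p\in E_\theta$. Then the following statements are equivalent.
\begin{enumerate}
\item It holds for all $\theta\in\cM$, $p\in E_\theta$, $\lambda\in\R$ that
\begin{equation}
V(\theta,\lambda p)=\lambda V(\theta,p)\qquad\text{and}\qquad\norm{V(\theta,p)}^2\le\spro{p,V(\theta,p)}.
\end{equation}
\item There are compactly supported $s_k\in C^\infty(\cM)$ which generate $V$ and satisfy for all $\alpha\in(0,1)$ that $\norm{s_k}_{C^\alpha(\cM)}\to0$.
\item There are $s_k\in C^\infty(\cM)$ which generate $V$ and tend to zero locally uniformly.
\end{enumerate}
If $V$ is generated by a sequence which tends to zero in $C^1_{\mathrm{loc}}(\cM)$, then $V(\theta,p)=p$ for all $\theta$, $p$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (ii) implies (iii). Steps~1 and~2 show that (i) implies (ii), and Step~3 proves the remaining assertions.

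\emph{Step 1.} Assume (i). For every $n\in\N$, Proposition~\ref{prop:all} with $\rho=n$ and $O=\cM$ gives a small sequence which attains the restriction of $V$. Lemma~\ref{lem:diagonal} then yields one small sequence all of whose limit paths satisfy
\begin{equation}\label{eq:allpaths}
\dot q=\omega V(\theta,z)=V(\theta,\omega z),\qquad\dot c=\omega.
\end{equation}

\emph{Step 2.} Let $(\tilde s_k)$ be any small sequence on $\cM$. Choose compactly supported $\chi_n\in C^\infty(\cM)$ with $\chi_n=1$ on $\{\norm\theta\le n\}$. Choose $k(n)\ge n$ such that $s_n=\chi_n\tilde s_{k(n)}$ has norm at most $1/n$ in $C^{n/(n+1)}(\cM)$. Then $s_n\to0$ in $C^\alpha(\cM)$ for all $\alpha<1$.

Let $(\cF,\theta)$ be a limit trajectory of $(s_n)$. The trajectories $\theta_j$ converging to $\theta$ eventually lie in one compact subset of the domain of $\cF$, and by Lemma~\ref{lem:speed} they have a common Lipschitz constant. On this compact set $\nabla\cF$ is Lipschitz, $\partial_c\cF$ is bounded away from zero, and $s_n=\tilde s_{k(n)}$ for large $n$. Therefore $\omega_j=-\partial_c\cF(\theta_j)$ and $z_j=-\nabla_q\cF(\theta_j)/\omega_j$ have a common Lipschitz constant and converge uniformly. So $\theta$ is the first component of a limit path of $(\tilde s_k)$ with $\omega\cdot(z,1)=-\nabla\cF(\theta)$. For the sequence from Step~1, equation \eqref{eq:allpaths} becomes \eqref{eq:limit}. This proves (ii).

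\emph{Step 3.} Assume (iii), and let $\theta_0\in\cM$, $p\in E_{\theta_0}$. The function $\cF(\theta)=-\spro{p,q}-c$ satisfies $\partial_c\cF=-1$ and $-\nabla\cF(\theta_0)=(p,1)$. By Lemma~\ref{lem:speed}, for large $k$ its $s_k$-trajectories $\theta_k$ with $\theta_k(0)=\theta_0$ exist on a common interval $[-T,T]$ and have a common Lipschitz constant. A subsequence converges uniformly to a path $\theta$, which by assumption is $C^1$ with $\dot\theta(0)=(V(\theta_0,p),1)$. Lemma~\ref{lem:limits}(i) and continuity give
\begin{equation}
\norm{V(\theta_0,p)}^2+1\le\spro{p,V(\theta_0,p)}+1.
\end{equation}
For $\lambda\ne0$ the paths $t\mapsto\theta_k(\lambda t)$ are $s_k$-trajectories of $\lambda\cF$. Applying \eqref{eq:limit} to their limit at $t=0$ gives $\lambda V(\theta_0,p)=V(\theta_0,\lambda p)$, and the case $\lambda=0$ follows by continuity. This proves (i). If $s_k\to0$ in $C^1_{\mathrm{loc}}(\cM)$, then Lemma~\ref{lem:limits}(ii) applies to every $w$ and shows that $\dot\theta(0)=(p,1)$.
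\end{proof}

\begin{remark}[Examples]\label{rem:examples}
Condition (i) of Theorem~\ref{thm:main} holds in the following cases.
\begin{enumerate}[label=(\alph*)]
\item Let $V(\theta,p)=K(\theta)p$ with a continuous symmetric $K$ and $0\le K\le\Id$. This covers layerwise learning rates, frozen layers, and the GF of every Riemannian metric on $\cQ$ which dominates the induced one. For $L=2$ and $\lambda>0$ it covers $K=(\Id+\lambda F)^{-1}$, where $\spro{v,F(\theta)v}=\int\norm{\partial_v\cN^\theta}^2\,\dd\mu$ is continuous by the proof of Lemma~\ref{lem:risk}. This is a damped form of the natural gradient of Amari~\cite{Amari}. It depends on $\mu$ but not on $f$.
\item Let $V(\theta,p)=\frac12(p+S(\theta)p)$ with a continuous skew-symmetric $S$ of operator norm at most one. For $S\ne0$ this is not the steepest descent rule of any metric or norm.
\item Let $\widetilde V$ be continuous with $\widetilde V(\theta,\lambda p)=\lambda\widetilde V(\theta,p)$ for all $\lambda\in\R$ and $\spro{p,\widetilde V(\theta,p)}>0$ for $p\ne0$. Let $V=\gamma\widetilde V$ with the positive continuous learning rate $\gamma(\theta)=\min_{\norm p=1}\spro{p,\widetilde V(\theta,p)}/\norm{\widetilde V(\theta,p)}^2$.
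\end{enumerate}
\end{remark}

\subsection{Consequences for the training of ANNs}

Steepest descent in a norm which is not strictly convex is a set-valued rule. It is obtained by one more diagonal argument. For a multiple of the maximum norm, the next result gives the version on $\cQ$ of sign descent. For a multiple of the largest spectral norm of the layers it gives the version on $\cQ$ of spectral descent. See Bernstein \& Newhouse~\cite{BN} for the relation of these methods to optimizers used in practice.

\begin{cor}[Steepest descent in an arbitrary norm]\label{cor:steepest}
Let $\norm\cdot_\bullet$ be a norm on $\R^{\fd-1}$ with $\norm\cdot_\bullet\ge\norm\cdot$. Then there are compactly supported $s_k\in C^\infty(\cM)$, tending to zero in $C^\alpha(\cM)$ for all $\alpha\in(0,1)$, such that every limit trajectory $(\cF,\theta)$ satisfies almost everywhere that
\begin{equation}
\dot q\in\operatorname*{argmin}_{v\in E_\theta}\bigl(\spro{\nabla_q\cF(\theta),v}+\tfrac12\norm v_\bullet^2\bigr),\qquad\dot c=-\partial_c\cF(\theta).
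\end{equation}
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:steepest}]
Let $g(p,v)=\spro{p,v}-\frac12\norm v_\bullet^2$ and $G(\theta,p)=\max_{v\in E_\theta}g(p,v)$. Optimality along rays shows that every maximizer satisfies $\spro{p,v}=\norm v_\bullet^2$ and hence $\norm v\le\norm p$. In particular, $G$ is continuous. Let $V_n(\theta,p)$ be the unique maximizer of $g(p,v)-\norm v^2/(2n)$ over $E_\theta$. In the same way we get $\spro{p,V_n}\ge\norm{V_n}^2$. By uniqueness, $V_n$ is continuous and satisfies $V_n(\theta,\lambda p)=\lambda V_n(\theta,p)$ for all $\lambda\in\R$. Comparison with a maximizer of $g(p,\cdot)$ gives $g(p,V_n)\ge G(\theta,p)-\norm p^2/(2n)$.

Apply Lemma~\ref{lem:diagonal} to the small sequences which Step~1 of the proof of Theorem~\ref{thm:main} provides for the $V_n$. A limit path $\bx$ of the diagonal sequence is the uniform limit of paths $\bx_j$ with a common Lipschitz constant and $\dot q_j=V_{n_j}(\theta_j,\omega_jz_j)$, where $n_j\to\infty$. By weak lower semicontinuity of $\int\norm{\dot q}_\bullet^2\,\dd t$ we obtain $\int g(\omega z,\dot q)\,\dd t\ge\int G(\theta,\omega z)\,\dd t$. So $\dot q$ maximizes $g(\omega z,\cdot)$ over $E_\theta$ almost everywhere. Now use \eqref{eq:clock} and Step~2 of the same proof.
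\end{proof}

Finally, we apply Theorem~\ref{thm:main} to the risk. Here the condition $\partial_c\cF\ne0$ reduces to a condition on the initial output bias, which holds almost surely if that bias is drawn from a distribution without atoms.

\begin{cor}[Convergence of training trajectories]\label{cor:training}
Let $V$ satisfy \eqref{eq:condition} and let $(s_k)$ be as in Theorem~\ref{thm:main}(ii). Let $\mu$ and $f$ be arbitrary as in Setting~\ref{set}, and let $\theta^0=(q^0,c^0)\in\cR$ satisfy $c^0\ne\bar f$. Let $\theta_k$ be the maximal $s_k$-trajectory of $\cL$ in $\cR$ with $\theta_k(0)=\theta^0$, and let $\Theta_k=\iota_{s_k}\circ\theta_k$ be the corresponding normalized GF on $\cM_{s_k}$. Consider in $\cR$ the problem
\begin{equation}\label{eq:ivp}
\dot q=V\bigl(\theta,-\nabla_q\cL(\theta)\bigr),\qquad\dot c=-2(c-\bar f),\qquad\theta(0)=\theta^0.
\end{equation}
\begin{enumerate}
\item Let $\theta$ solve \eqref{eq:ivp} on $[0,T]$ and be the only solution on every $[0,T']\subseteq[0,T]$, as is the case for locally Lipschitz $V$. Then $\Theta_k$ is defined on $[0,T]$ for large $k$, and $\Theta_k\to\theta$ uniformly on $[0,T]$.
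\item If the assumption of (i) holds for every $T$, and $\theta(t)$ converges as $t\to\infty$ to a strict local minimum point $\theta^*\in\cR$ of $\cL|_\cM$, then $\Theta_k\to\theta$ uniformly on $[0,\infty)$.
\item If $L=2$, then $\Theta_k$ is defined on $[0,\infty)$, and every subsequence has a further subsequence which converges locally uniformly to a solution of \eqref{eq:ivp} on $[0,\infty)$.
\end{enumerate}
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:training}]
As $\sup\abs{s_k}\to0$, it suffices to prove the assertions for $\theta_k$. By Lemma~\ref{lem:risk}, the risk is of class $C^{1,1}_{\mathrm{loc}}$ with $\partial_c\cL\neq0$ on $O=\cR\cap\{c\ne\bar f\}$. Solutions of \eqref{eq:ivp} stay in $O$, because
\begin{equation}\label{eq:explicitclock}
c(t)-\bar f=e^{-2t}(c^0-\bar f).
\end{equation}
Furthermore, \eqref{eq:motion} with $w=\dot\theta_k$ shows that $\frac{\dd}{\dd t}\cL(\theta_k)=-\norm{\dot\Theta_k}^2$.

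For (i), let $\eps>0$ be so small that the closed $\eps$-neighborhood of $\theta([0,T])$ in $\cM$ lies in $O$. Suppose that for infinitely many $k$ there is a first time $T_k\le T$ with $\norm{\theta_k(T_k)-\theta(T_k)}=\eps$. By Lemma~\ref{lem:speed}, the $\theta_k$ have a common Lipschitz constant up to these times. Along a subsequence we thus have $T_k\to T^*>0$. For every $T'<T^*$, compactness, Theorem~\ref{thm:main}, and uniqueness imply that this subsequence converges to $\theta$ uniformly on $[0,T']$. The Lipschitz bound then gives $\eps\le\fC(T^*-T')$ with $\fC$ independent of $T'$, which is impossible. So for large $k$ the path $\theta_k$ stays within $\eps$ of $\theta$, and in particular it exists up to time $T$.

For (ii), let $\eps>0$ be so small that the closed ball in $\cM$ of radius $\eps$ around $\theta^*$ lies in $\cR$ and that the minimum of $\cL$ on its boundary exceeds $\cL(\theta^*)$. Choose $T$ such that $\cL(\theta(T))$ is below this minimum and $\norm{\theta(t)-\theta^*}<\eps$ for all $t\ge T$. By (i), for large $k$ the point $\theta_k(T)$ lies inside the ball and has risk below this minimum. The risk does not increase, so $\theta_k$ never leaves the ball. Hence $\norm{\theta_k-\theta}\le2\eps$ on $[T,\infty)$, and (i) covers $[0,T]$.

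For (iii), recall that $\cR=\cM$. The Cauchy--Schwarz inequality gives $\norm{\Theta_k(t)-\Theta_k(0)}^2\le t\,\cL(\theta^0)$. Thus the $\theta_k$ exist for all $t\geq 0$ and are uniformly bounded on bounded intervals. Lemma~\ref{lem:speed} and the Arzel\`a--Ascoli theorem provide locally uniformly convergent subsequences. Each limit solves \eqref{eq:ivp} up to the first time at which $c=\bar f$, and by \eqref{eq:explicitclock} there is no such time.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACJ} R.~Abeyaratne, C.~Chu, and R.~D.~James. Kinetics of materials with wiggly energies: theory and application to the evolution of twinning microstructures in a Cu-Al-Ni shape memory alloy. \emph{Philos. Mag. A} 73 (1996), 457--497.

\bibitem{Amari} S.~Amari. Natural gradient works efficiently in learning. \emph{Neural Comput.} 10 (1998), 251--276.

\bibitem{BMC} V.~Badrinarayanan, B.~Mishra, and R.~Cipolla. Symmetry-invariant optimization in deep networks. arXiv:1511.01754 (2015).

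\bibitem{BCF} T.~B\'arta, R.~Chill, and E.~Fa\v{s}angov\'a. Every ordinary differential equation with a strict Lyapunov function is a gradient system. \emph{Monatsh. Math.} 166 (2012), 57--72.

\bibitem{BN} J.~Bernstein and L.~Newhouse. Old optimizer, new norm: an anthology. arXiv:2409.20325 (2024).

\bibitem{DFM} P.~Dondl, T.~Frenzel, and A.~Mielke. A gradient system with a wiggly energy and relaxed EDP-convergence. arXiv:1801.07144 (2018).

\bibitem{EJRW} S.~Eberle, A.~Jentzen, A.~Riekert, and G.~Weiss. Normalized gradient flow optimization in the training of ReLU artificial neural networks. arXiv:2207.06246 (2022).

\bibitem{Kuiper} N.~H.~Kuiper. On $C^1$-isometric imbeddings. I, II. \emph{Indag. Math.} 17 (1955), 545--556, 683--689.

\bibitem{LVG} A.~Lebeurrier, T.~Vayer, and R.~Gribonval. Path-conditioned training: a principled way to rescale ReLU neural networks. arXiv:2602.19799 (2026).

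\bibitem{LNV} P.~Leroy, M.~Nurisso, and F.~Vaccarino. Rescaling shapes the geometry and dynamics of learning in ReLU networks. arXiv:2612.06200 (2026).

\bibitem{LWLA} Z.~Li, T.~Wang, J.~D.~Lee, and S.~Arora. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. arXiv:2207.04036 (2022).

\bibitem{MQR} R.~I.~McLachlan, G.~R.~W.~Quispel, and N.~Robidoux. Geometric integration using discrete gradients. \emph{Philos. Trans. R. Soc. Lond. Ser. A} 357 (1999), 1021--1045.

\bibitem{Menon} G.~Menon. Gradient systems with wiggly energies and related averaging problems. \emph{Arch. Ration. Mech. Anal.} 162 (2002), 193--246.

\bibitem{MMP} A.~Mielke, A.~Montefusco, and M.~A.~Peletier. Exploring families of energy-dissipation landscapes via tilting: three types of EDP convergence. arXiv:2001.01455 (2020).

\bibitem{Milton} G.~W.~Milton. \emph{The Theory of Composites}. Cambridge University Press, 2002.

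\bibitem{Nash} J.~Nash. $C^1$ isometric imbeddings. \emph{Ann. of Math.} 60 (1954), 383--396.

\bibitem{NSS} B.~Neyshabur, R.~Salakhutdinov, and N.~Srebro. Path-SGD: path-normalized optimization in deep neural networks. \emph{Advances in Neural Information Processing Systems} 28 (2015).

\bibitem{SSK} L.~Shoji, K.~Suzuki, and L.~Kozachkov. Is all learning (natural) gradient descent? arXiv:2409.16422 (2024).

\bibitem{Warga} J.~Warga. \emph{Optimal Control of Differential and Functional Equations}. Academic Press, 1972.

\end{thebibliography}

\end{document}
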